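\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for incremental adaptive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of M.~Sun's convergence theorem for incremental
adaptation, stated with its update sign corrected and with the reference
derivative included in the regressor. One application of the Cauchy--Schwarz
inequality bounds the tracking error by the loss of the Lyapunov--Krasovskii
functional over the preceding adaptation interval. No lemma of Barbalat type is
needed, and the error converges for every continuous regressor, bounded or not.
The bounds on the state and on the input require, respectively, a bounded
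reference and a bounded regressor. The argument also covers the global solutions
of Sun's forward scheme, for bounded regressors, and of the dead-zone scheme,
with a corrected switching term and under the usual boundedness assumptions.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec.intro}

Let a scalar plant be modelled by
\begin{equation}
\dot x=\theta^{0T}\varphi(t,x)+bu ,
\label{sys}
\end{equation}
with a known continuous regressor $\varphi$, an unknown constant vector
$\theta^0$, and an unknown gain $b\ne0$ of known sign. The input $u$ is to make
$x$ track a continuously differentiable reference $x_d$. As in \cite{sun13}, we
work with the equation
\begin{equation}
\dot e=b\,\bigl(\theta^T\varphi(t,x)+u\bigr)
\label{err}
\end{equation}
for the error $e=x-x_d$. If $x_d$ is constant, it holds with $\theta=\theta^0/b$.
Otherwise we append $-\dot x_d$ to $\varphi$ and $1/b$ to $\theta$. The term
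$\dot x_d$ is left out in the first-order setting of \cite{sun13}, but the
reference is absorbed into the regressor in this way in Section~3 of that paper.

The classical design combines the controller
\begin{equation}
u=-\sgn(b)\,\kappa e-\hat\theta^T\varphi
\label{ctrl}
\end{equation}
with the integral law $\dot{\hat\theta}=\sgn(b)\gamma\varphi e$, where
$\kappa,\gamma>0$. A quadratic Lyapunov function shows that $e$ is square
integrable. For a bounded regressor $\dot e$ is bounded too, and Barbalat's
lemma gives $e\to0$. See \cite{krstic95,ioannou96} for this method,
\cite{tao97,teel99} for variants of the lemma, \cite{farkas16} for a direct and
quantitative proof of it, and \cite{karafyllis20} for a version with a one-sided
continuity hypothesis.

Sun \cite{sun13} replaces the integrator by an update over a fixed interval
$\tau>0$:
\begin{equation}
\hat\theta(t)=
\begin{cases}
\hat\theta(t-\tau)+\sgn(b)\,\gamma\,\varphi(t,x(t))\,e(t), & t\ge0,\\
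\hat\theta_0, & -\tau\le t<0 .
\end{cases}
\label{law}
\end{equation}
The update term is printed in \cite{sun13} with a minus sign, with which the
error can diverge (see the Appendix). The plus sign is the one that the proof in
\cite{sun13} requires. Indeed, for $\tilde\theta=\theta-\hat\theta$, equations
\eqref{err}--\eqref{law} become
\[
\dot e=-\kappa|b|e+b\tilde\theta^T\varphi,\qquad
\tilde\theta(t)=\tilde\theta(t-\tau)-\sgn(b)\gamma\varphi e ,
\]
which is the error system analysed there. Updates of this kind, and the
functionals that go with them, come from repetitive and periodic learning
control \cite{dixon02,xu04}. A version with leakage is used in \cite{sunzou25}
to study ultimate error bounds.

The main result of \cite{sun13} is that $e(t)\to0$ under \eqref{law}. The
difficulty is that the functional bounds $\hat\theta$ only in mean square over
intervals of length $\tau$, so it gives no pointwise bound on $\dot e$. The proof
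in \cite{sun13}, the only one we know, has four steps. It differentiates the
functional, shows that the integral of $e^2$ over a moving interval tends to
zero, bounds the derivative of $e^2$ in mean square using $\sup_t\|\varphi\|$,
and applies a Barbalat-like lemma. That lemma is adapted from \cite{sun09} and
proved by contradiction. One could substitute another form of Barbalat's lemma,
but a separate continuity estimate and the proof of that lemma would remain.

We keep the first step and replace the other three by a single inequality,
\eqref{key} below. The derivative of the functional contains the negative square
of the parameter increment, which \cite{sun13} computes and then discards. The
only term that can make $e^2$ grow is the product of this same increment with the
parameter error. So the discarded square controls the growth of $e^2$, and the
regressor never has to be estimated.

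This use of the square is our contribution. The functional and its derivative
are taken from \cite{sun13}. Comparing a function with its minimum on an interval
is the elementary device behind the one-dimensional Sobolev inequality
\cite[Ch.~8]{brezis11}, and square summability of parameter increments is a
familiar tool in discrete-time adaptive control \cite{goodwin84}.

\section{Analysis of the incremental closed loop}
\label{sec.analysis}

A solution has a locally absolutely continuous state and satisfies the
differential equation almost everywhere. The estimate $\hat\theta$ is then
piecewise continuous, and the derivatives below are taken almost everywhere.
For \eqref{err}--\eqref{law}, solutions exist for all initial data and extend to
$[0,\infty)$. This is taken for granted in \cite{sun13} and checked in the
Appendix. The following is Theorem~1 of \cite{sun13}, for the closed loop
specified above.

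\begin{theorem}\label{thm.main}
Let $\varphi$ be continuous, let $\tau,\kappa,\gamma>0$, and let $\hat\theta_0$
be arbitrary. Every solution of \eqref{err}--\eqref{law} on $[0,\infty)$
satisfies
\[
\lim_{t\to\infty}e(t)=0 ,
\]
and $e(t)$ and $\int_{t-\tau}^t\|\hat\theta(s)\|^2ds$ are bounded. Moreover, $x$
is bounded if $x_d$ is bounded, and $\int_{t-\tau}^t u^2(s)\,ds$, $t\ge\tau$, is
bounded if $\varphi(t,x(t))$ is bounded.
\end{theorem}

\noindent{\bf Proof.}
Put $V=e^2$, $c=2\kappa|b|$, and
\[
z=\sqrt{|b|/\gamma}\;(\hat\theta-\theta),\qquad d(t)=z(t)-z(t-\tau).
\]
By \eqref{err} and \eqref{ctrl},
$\dot e=-\kappa|b|e-b(\hat\theta-\theta)^T\varphi$. By \eqref{law},
$z^Td=b(\hat\theta-\theta)^T\varphi e$. Hence
\begin{equation}
\dot V=-cV-2z^Td ,
\label{dV}
\end{equation}
and the functional $L(t)=V(t)+\int_{t-\tau}^t\|z(s)\|^2ds$ satisfies
\begin{equation}
\dot L=\dot V+\|z\|^2-\|z-d\|^2=-cV-\|d\|^2 .
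\label{dL}
\end{equation}
Being nonnegative and nonincreasing, $L$ has a finite limit, so
$D(t)=L(t-\tau)-L(t)$ tends to zero.

Fix $t\ge\tau$, and let $t_*$ be a minimum point of $V$ on $[t-\tau,t]$.
Integrating \eqref{dL} over this interval gives $c\tau V(t_*)\le D(t)$ and
$\int_{t-\tau}^t\|d\|^2ds\le D(t)$. Also $\int_{t-\tau}^t\|z\|^2ds\le L(0)$.
By \eqref{dV} and the Cauchy--Schwarz inequality,
\begin{equation}
V(t)\le V(t_*)+2\int_{t_*}^t\|z\|\,\|d\|\,ds
\le\frac{D(t)}{c\tau}+2\sqrt{L(0)D(t)} .
\label{key}
\end{equation}
Therefore $e(t)\to0$.

Finally, $L(t)\le L(0)$ bounds $e$ and $\int_{t-\tau}^t\|\hat\theta\|^2ds$. The
last two claims follow from $x=e+x_d$ and
$|u|\le\kappa|e|+\|\varphi\|\,\|\hat\theta\|$.
\QED

\begin{remark}
The conditions in the last sentence of Theorem~\ref{thm.main} are used tacitly
in \cite{sun13}, and they cannot be dropped. If $e(0)=0$ and
$\hat\theta_0=\theta$, there is a solution with $x=x_d$ and
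$u=-\theta^T\varphi$. Its state is unbounded when $x_d$ is, and
$\int_{t-\tau}^tu^2ds$ is unbounded when $\theta=1$ and $\varphi=t$. Both
conditions hold if $x_d$ is bounded and $\varphi$ is bounded on
$[0,\infty)\times K$ for each bounded set $K$.
\end{remark}

\begin{remark}
The proof in \cite{sun13} also uses the bound on $\varphi$ to obtain $e\to0$,
whereas \eqref{key} does not involve $\varphi$. This reflects a real difference
between the two kinds of adaptation. Under the integral law, a continuous
unbounded regressor can prevent convergence, as an example in the Appendix shows.
\end{remark}

Theorem~2 of \cite{sun13} concerns a forward update with an extra damping term.
With the same change of sign as in \eqref{law}, the scheme is
\begin{align}
u&=-\sgn(b)\bigl(\kappa+\tfrac12\gamma\|\varphi\|^2\bigr)e-\hat\theta^T\varphi,
\label{ctrl.f}\\
\hat\theta(t+\tau)&=\hat\theta(t)+\sgn(b)\,\gamma\,\varphi(t,x(t))\,e(t),
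\qquad t\ge0,
\label{law.f}
\end{align}
with $\hat\theta=\hat\theta_0$ on $[0,\tau)$. Here the square cancels from
$\dot L$, and we do use the bound on the regressor.

\begin{theorem}\label{thm.forward}
The conclusions of Theorem~\ref{thm.main} hold, for $t\ge\tau$, along every
solution of \eqref{err}, \eqref{ctrl.f} and \eqref{law.f} on $[0,\infty)$ for
which $\varphi(t,x(t))$ is bounded.
\end{theorem}

\noindent{\bf Proof.}
Keep $V$, $c$ and $z$, but take $d(t)=z(t+\tau)-z(t)$ and
$L(t)=V(t)+\int_t^{t+\tau}\|z\|^2ds$. Then
\[
\dot V=-cV-2z^Td-\|d\|^2,\qquad
\dot L=\dot V+\|z+d\|^2-\|z\|^2=-cV ,
\]
and $\|d\|^2\le MV$ with $M=|b|\gamma\sup_t\|\varphi\|^2$. Define $D$ and $t_*$
as before. Again $D(t)\to0$ and $c\tau V(t_*)\le D(t)$, and now
\[
\int_{t-\tau}^t\|d\|^2ds\le \frac{M}{c}D(t),\qquad
\int_{t-\tau}^t\|z\|^2ds\le L(t-\tau)\le L(0).
\]
So \eqref{key} holds with $MD(t)/c$ in place of $D(t)$ under the root, and
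$e\to0$. The bounds follow as before, the added term in $u$ being bounded.
\QED

\section{Robust treatment}
\label{sec.robust}

The proof of Theorem~\ref{thm.main} needs only an upper bound on $\dot V$, so it
also applies to the disturbed plant
\begin{equation}
y^{(n)}+\sum_{i=1}^{m}a_iY_i(t,x)=bu+w,\qquad x=[y,\dot y,\dots,y^{(n-1)}]^T,
\label{sys.y}
\end{equation}
of \cite[Section~3]{sun13}. The constants $a_i$ and $b\ne0$ are unknown, apart
from the sign of $b$.

\begin{assumption}\label{ass}
Each $Y_i$ is continuous, and bounded on $[0,\infty)\times K$ for every bounded
$K$. The reference $y_d$ and its first $n$ derivatives are continuous and
bounded. The disturbance is measurable, and $|w|\le|b|\bar w_b$ for a known
constant $\bar w_b$.
\end{assumption}

Fix $\lambda,\epsilon>0$. Let $e_1=y-y_d$, $e=[e_1,\dots,e_1^{(n-1)}]^T$ and
$e_f=(\frac{d}{dt}+\lambda)^{n-1}e_1$. The quantity $\nu=\dot e_f-y^{(n)}$ is a
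linear combination of $y_d^{(n)}$ and the entries of $e$. With
$\theta=[a_1,\dots,a_m,1]^T/b$ and $\varphi=[-Y_1,\dots,-Y_m,\nu]^T$, we have
\[
\dot e_f=b(\theta^T\varphi+u)+w .
\]
Define the dead-zone error $\eta=\sgn(e_f)\max\{|e_f|-\epsilon,0\}$, and apply
\begin{align}
u&=-\sgn(b)(\kappa\eta+\bar w_b\varsigma)-\iota\,\hat\theta^T\varphi,
\label{ctrl.r}\\
\hat\theta(t)&=\hat\theta(t-\tau)+\sgn(b)\,\gamma\,\varphi(t,x(t))\,\eta(t),
\qquad t\ge0,
\label{law.r}
\end{align}
with $\hat\theta=\hat\theta_0$ on $[-\tau,0)$. Here
$(\iota,\varsigma)=(1,\sgn e_f)$ for $|e_f|>\epsilon$, and
$(\iota,\varsigma)=(0,0)$ for $|e_f|<\epsilon$. On $|e_f|=\epsilon$ we allow any
measurable values in $[-1,1]$, so that sliding motions are included.

This is the scheme of \cite[Theorem~3]{sun13} with two corrections. The update
has the sign of \eqref{law}, and $\bar w_b$ is multiplied by $\varsigma$ instead
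of $\iota$, so that this term opposes errors of either sign. As in \cite{sun13},
we do not address existence of solutions for this discontinuous controller.

\begin{theorem}\label{thm.robust}
Under Assumption~\ref{ass}, every solution of \eqref{sys.y}--\eqref{law.r} on
$[0,\infty)$ satisfies $\lim_{t\to\infty}\eta(t)=0$. The signals $\eta$, $e_f$,
$e$, $x$ are bounded, and so are $\int_{t-\tau}^t\|\hat\theta\|^2ds$ and
$\int_{t-\tau}^tu^2ds$ for $t\ge\tau$.
\end{theorem}

\noindent{\bf Proof.}
Take $V=\eta^2$, and define $c$, $z$, $d$, $L$ as in the proof of
Theorem~\ref{thm.main}. As a function of $e_f$, $V$ is continuously
differentiable with derivative $2\eta$. Since $\iota\eta=\eta$ and
$\varsigma\eta=|\eta|$,
\[
\dot V=2\eta\dot e_f=-cV-2z^Td+2\bigl(w\eta-|b|\bar w_b|\eta|\bigr)
\le-cV-2z^Td .
\]
Thus \eqref{dV} and \eqref{dL} hold as upper bounds, which is all that the
derivation of \eqref{key} uses. Hence $\eta\to0$, and $L(t)\le L(0)$ bounds
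$\eta$, $e_f$ and $\int_{t-\tau}^t\|\hat\theta\|^2ds$. The linear equation
$(\frac{d}{dt}+\lambda)^{n-1}e_1=e_f$ is exponentially stable and has a bounded
input, so $e$ is bounded. By Assumption~\ref{ass}, so are $x$ and $\varphi$. The
last claim follows from
$|u|\le\kappa|\eta|+\bar w_b+\|\varphi\|\,\|\hat\theta\|$.
\QED

\section{Concluding remarks}

Under the law \eqref{law}, the dissipation identity \eqref{dL} already contains
what is needed for pointwise convergence. Its first term makes the error small
somewhere in each late adaptation interval, and its second term keeps the error
small for the rest of that interval. Inequality \eqref{key} combines these two
facts, and no theorem on the convergence of integrable signals is required.

\section*{Appendix}

Nothing in this appendix is used in the proofs above.

\medskip\noindent{\it Existence of solutions.}
Substituting \eqref{ctrl} and \eqref{law} into \eqref{err} gives
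\[
\dot e=-|b|\bigl(\kappa+\gamma\|\varphi\|^2\bigr)e
-b\bigl(\hat\theta(t-\tau)-\theta\bigr)^T\varphi,
\qquad \varphi=\varphi(t,e+x_d(t)).
\]
Suppose that $\hat\theta$ is known on $[(k-1)\tau,k\tau)$ and extends continuously
to the closure, as it does for $k=0$. On the next interval the display is an
ordinary differential equation with a continuous right-hand side, so Peano's
theorem gives a local solution. Identity \eqref{dL} holds as long as the solution
exists, and gives $e^2\le L(0)$. The solution therefore continues up to
$t=(k+1)\tau$. By \eqref{law}, $\hat\theta$ has the same extension property on
$[k\tau,(k+1)\tau)$, and induction on $k$ completes the argument.

\medskip\noindent{\it The sign of the update.}
Take $b=\kappa=\gamma=\tau=1$, $\varphi\equiv1$, $\theta=\hat\theta_0=0$,
$x_d\equiv0$ and $e(0)=1$. With the minus sign printed in \cite{sun13},
\[
\hat\theta(t)=\hat\theta(t-1)-e(t),\qquad
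\dot e(t)=-e(t)-\hat\theta(t)=-\hat\theta(t-1).
\]
Induction over the intervals $[k,k+1)$ gives $e\ge1$ and $\hat\theta\le-1$ for
all $t\ge0$. Hence $\dot e\ge1$ for $t>1$, and $e(t)\to\infty$.

\medskip\noindent{\it The integral law with an unbounded regressor.}
For $b=\kappa=\gamma=1$, $\theta=0$ and $x_d\equiv0$, the integral scheme is
$\dot e=-e-\hat\theta\varphi$, $\dot{\hat\theta}=\varphi e$. Choose a smooth
function $\alpha(t)$ that equals $\pi/2$ at each integer $k\ge1$ and vanishes
outside the intervals $|t-k|<2^{-k-1}$. Put
\[
\varphi=\dot\alpha+\sin\alpha\cos\alpha,\qquad
r(t)=\exp\Bigl(-\int_0^t\sin^2\alpha(s)\,ds\Bigr).
\]
Differentiation shows that $e=r\sin\alpha$, $\hat\theta=-r\cos\alpha$ is a
solution. Since $\int_0^\infty\sin^2\alpha\,ds\le1$, we have
$e(k)=r(k)\ge\exp(-1)$ for every $k\ge1$. For the same continuous regressor,
Theorem~\ref{thm.main} gives $e\to0$ under \eqref{law}.

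\end{document}
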